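# Cutting planes and the equivalence of two relaxations of the mixed postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed postman problem has two standard integer programming formulations, the first with two variables per edge and the second with one. Their linear programming relaxations are known to be equivalent. We prove that, for every strongly connected mixed graph, the equivalence survives one round of Chvátal–Gomory or split cuts, and that each of these closures is given by the odd-cut inequalities. It can fail at the second round. We construct two families of instances, with $N$ edges and arcs and with 0/1 costs, on which at most $N$ cuts in two rounds raise the first relaxation to the optimal value. On one family the second relaxation is off by a constant factor after $\Omega(N)$ rounds of split cuts. On the other it needs $2^{\Omega((N/\log N)^{1/5})}$ split cuts. We also characterize integrality of the first relaxation, and show that deciding it is coNP-complete.

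*2020 Mathematics Subject Classification:* 05C45, 90C10, 90C35, 90C57.
*Keywords and phrases:* Chvátal–Gomory cut, linear programming relaxation, mixed graph, postman problem, split closure.

## 1 Introduction

The *mixed postman problem* asks for a cheapest closed walk that covers a network of one-way streets (arcs) and two-way streets (edges). Edmonds and Johnson [13] solved it in polynomial time when only one kind of street is present, and when all degrees are even. Papadimitriou [21] proved that it is NP-hard in general.

Exact methods add cutting planes to one of two integer programs. The first counts the traversals of an edge in each direction [7, 19], and the second counts only their total [20]. Zaragoza Martínez [26] proved that the linear relaxation of the second is a projection of that of the first. Corberán, Mota and Sanchis [9] obtained the equivalence in a comparison of the two models for more general routing problems. Adding the same inequalities on the totals to both programs clearly preserves it. However, each program generates its own cutting planes, and these results do not say whether one gains more from them than the other.

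For the first formulation, Corberán et al. [10] showed that several families of facets have Chvátal–Gomory rank at most two. In general integer programming, suitably chosen extra variables can strengthen split cuts [2, 12], and separating split cuts is NP-hard [6].

We determine how far the equivalence extends. It holds after a full round of Chvátal–Gomory or split cuts, and we describe the resulting polyhedra (Theorem 4.1.1). One round is best possible. We construct instances that the first formulation solves in two rounds with linearly many cuts (Theorem 4.2.2). On some of them the second formulation keeps a constant relative gap for linearly many rounds (Theorem 4.3.1), and on others it needs exponentially many cuts in a power of the size (Theorem 4.3.3). Finally, we answer the first open problem of [26] by characterizing integrality of the first relaxation (Theorem 4.4.1), and we prove that this property is coNP-complete (Theorem 4.4.2).

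## 2 Preliminaries

Throughout, $M=(V,E,A)$ is a strongly connected mixed graph with edges $E$ and arcs $A$. The members of $L=E\cup A$ are *links*. We allow parallel links but no loops. Replacing each edge $e$ by opposite arcs $e^+\in E^+$ and $e^-\in E^-$ gives a directed graph $\vec M$. A *circulation* is a real vector on the arcs of $\vec M$ that conserves flow at every vertex.

For $S\subseteq V$, let $\delta_A(S)$ be the set of arcs from $S$ to $\bar S=V\setminus S$, and let $\delta_E(S)$ be the set of edges between $S$ and $\bar S$. Put $\delta_M(S)=\delta_E(S)\cup\delta_A(S)\cup\delta_A(\bar S)$. We call $S$ *odd* if $d_M(S)=|\delta_M(S)|$ is odd. We write $x(T)=\sum_{t\in T}x_t$, and denote characteristic vectors by $\chi^T$ and unit vectors by $\mathbf 1_t$.

A *form* of an integer program is an affine function of its variables whose coefficients and constant term are integers. Let $P$ be a relaxation of the program and let $g$ be a form.

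- If $g>-1$ throughout $P$, then $g\ge0$ is a *Chvátal–Gomory cut* of $P$.
- A linear inequality satisfied by all $x\in P$ with $g(x)\notin(0,1)$ is a *split cut* of $P$ [8].

Adding all cuts of one kind, for all forms, is a *round*. It produces the *closure* $\mathrm{CG}(P)$ or $\mathrm{SC}(P)$, and $t$ rounds produce $\mathrm{CG}^t(P)$ or $\mathrm{SC}^t(P)$. Both operations are monotone, and $\mathrm{SC}(P)\subseteq\mathrm{CG}(P)$. A point belongs to $\mathrm{SC}(P)$ if, for every form $g$, it is a convex combination of points of $P$ at which $g\notin(0,1)$.

## 3 Integer programming formulations

Given costs $c\in\mathbb Q_+^L$, let $\mathrm{OPT}$ be the minimum cost of a *postman tour*, that is, a closed walk using every link. Both programs below have optimal value $\mathrm{OPT}$.

### 3.1 First formulation

For a vector $x$ on the arcs of $\vec M$, write $x_e=x_{e^+}+x_{e^-}$ for $e\in E$, and let $\pi(x)=(x_e)_{e\in L}$. The formulation of Kappauf and Koehler [19] and Christofides et al. [7] minimizes the cost $c^\top\pi(x)$ over the integer points of

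$$\mathcal Q^1=\{x\ge0:\ x\text{ is a circulation and }x_e\ge1\text{ for all }e\in L\}.\tag{1}$$

We call $\xi_e=x_e-1$ the *excess* of the link $e$.

**Theorem 3.1.1 (Kappauf and Koehler [19], Ralphs [23], Win [25])** *At an extreme point of $\mathcal Q^1$, fractional entries occur only in pairs $x_{e^+}=x_{e^-}=\frac12$. In particular, $\pi(x)$ is an integer vector.*

### 3.2 Second formulation

The formulation of Nobert and Picard [20] has the relaxation

$$\mathcal Q^2=\{x\in\mathbb R^L:\ x\ge\mathbf 1,\ \ x(\delta_A(\bar S))+x(\delta_E(S))\ge x(\delta_A(S))\text{ for all }S\subseteq V\}.\tag{2}$$

Its feasible solutions are the points of $\mathcal Q^2$ in the lattice

$$\Lambda=\{x\in\mathbb Z^L:\ x(\delta_M(v))\text{ is even for all }v\in V\}.$$

As in [26], parity is expressed by the additional integer variables

$$s_v=\tfrac12\bigl(x(\delta_A(\bar v))+x(\delta_E(v))-x(\delta_A(v))\bigr).\tag{3}$$

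Forms of the second program may use these variables. Through (3) we regard such forms as functions of $x$, and they take integer values on $\Lambda$.

**Theorem 3.2.1 (Zaragoza Martínez [26])** $\pi(\mathcal Q^1)=\mathcal Q^2$.

Every $x\in\Lambda$ with $x\ge\mathbf 1$ satisfies the *odd-cut inequalities*

$$x(\delta_M(S))\ge d_M(S)+1\quad\text{for all odd }S\subseteq V.\tag{4}$$

Let $\mathcal O^i$ be the set of points of $\mathcal Q^i$ satisfying (4). Theorem 3.2.1 gives $\pi(\mathcal O^1)=\mathcal O^2$.

**Lemma 3.2.2** *The inequalities (4) are Chvátal–Gomory cuts of both $\mathcal Q^1$ and $\mathcal Q^2$. Moreover, $\pi(\mathrm{SC}^t(\mathcal Q^1))\subseteq\mathrm{SC}^t(\mathcal Q^2)$ for all $t$, and likewise for $\mathrm{CG}$.*

*Proof:* If $x$ is a circulation, then $s_v(\pi(x))$ is the flow leaving $v$ on $E^+\cup E^-$. So every form of the second program, composed with $\pi$, agrees on circulations with a form of the first. Cuts therefore pull back to cuts, and the inclusions follow by induction.

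The function $\frac12x(\delta_M(v))=s_v+x(\delta_A(v))$ is a form. Summing over $v\in S$ and subtracting the links inside $S$ shows that $\frac12x(\delta_M(S))$ is a form. For odd $S$, so is $\frac12(x(\delta_M(S))-d_M(S)-1)$, and it is at least $-\frac12$ on both relaxations. □

## 4 Closures of the linear programming relaxations

By Lemma 3.2.2, the first formulation is at least as strong as the second after any number of rounds. We now ask when the converse holds.

### 4.1 Equivalence after one round

**Theorem 4.1.1** *For every strongly connected mixed graph,*

$$\mathrm{SC}(\mathcal Q^i)=\mathrm{CG}(\mathcal Q^i)=\mathcal O^i\qquad(i=1,2).$$

*Consequently, $\pi$ maps either closure of $\mathcal Q^1$ onto either closure of $\mathcal Q^2$.*

Appa and Kotnyek [1] showed that half-integrality of a constraint matrix's inverses restricts the Chvátal–Gomory cuts one needs. Campêlo and Cornuéjols [5] proved that the two closures coincide for the edge relaxation of the stable set problem. Our proof is in the same spirit, and uses a membership linear program of the kind studied by Bonami [3].

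*Proof:* By Lemma 3.2.2, $\mathrm{SC}(\mathcal Q^i)\subseteq\mathrm{CG}(\mathcal Q^i)\subseteq\mathcal O^i$. It suffices to prove $\mathcal O^1\subseteq\mathrm{SC}(\mathcal Q^1)$, since then $\mathcal O^2=\pi(\mathcal O^1)\subseteq\mathrm{SC}(\mathcal Q^2)$ by the same lemma.

Fix $x\in\mathcal O^1$ and a form $g$, with coefficient vector $\alpha$ and constant term $\alpha_0$, such that $\phi=g(x)\in(0,1)$. Index the inequalities of (1) by $J=L\cup E^+\cup E^-$. Their slacks at $x$ are $\sigma_j=x_j-1$ for $j\in L$, and $\sigma_j=x_j$ otherwise. Consider the feasible and bounded program

$$\omega=\max\{\alpha^\top h:\ h\text{ is a circulation},\ -\phi\sigma_j\le h_j\le(1-\phi)\sigma_j\text{ for all }j\in J\},\tag{5}$$

where $h_e=h_{e^+}+h_{e^-}$ for $e\in E$. For an optimal $h$, the points $x'=x-h/(1-\phi)$ and $x''=x+h/\phi$ lie in $\mathcal Q^1$, and $x=(1-\phi)x'+\phi x''$. If $\omega\ge\phi(1-\phi)$, then $g(x')\le0$ and $g(x'')\ge1$, as required. We prove this bound.

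By duality, $\omega$ is the minimum of $(1-\phi)\tau^++\phi\tau^-$, where $\tau^\pm=\sum_j\max\{\pm\lambda_j,0\}\sigma_j$, over all $\lambda\in\mathbb R^J$ and $p\in\mathbb R^V$ satisfying

$$\begin{aligned}\alpha_a&=\lambda_a+p_v-p_u&&\text{for }a=(u,v)\in A,\\ \alpha_{e^\pm}&=\lambda_e+\lambda_{e^\pm}\pm(p_v-p_u)&&\text{for }e\in E\text{ with }e^+=(u,v).\end{aligned}\tag{6}$$

Choose an optimal solution in which $\lambda$ has minimal support. Then the homogeneous version of (6) has no solution $(\lambda',p')$ with $\lambda'\ne0$ supported within the support of $\lambda$. Otherwise the objective would be linear, hence constant, along $\pm\lambda'$ until some entry of $\lambda$ vanished. We use this fact twice.

First, for each edge $e$, one of $\lambda_e,\lambda_{e^+},\lambda_{e^-}$ is zero. If not, take $\lambda'_e=1$, $\lambda'_{e^\pm}=-1$ and $p'=0$.

Second, call a link *rigid* if it is an arc with multiplier zero, or an edge with at least two zero multipliers. Suppose that $\delta_M(T)$ contains no rigid link, where $\emptyset\ne T\ne V$. Put $p'=\chi^T$. The homogeneous equations can be solved on each link of this cut within the support of $\lambda$, because any two of the vectors $(1,1),(1,0),(0,1)$ are independent. The cut is nonempty, so $\lambda'\ne0$, a contradiction. Thus the rigid links connect $V$.

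On a rigid link, (6) gives $p_v-p_u\in\frac12\mathbb Z$. After a shift, $p$ is therefore half-integral. Since each edge has a zero multiplier, $\lambda$ is half-integral too. As $x$ is a circulation, (6) yields

$$\phi=\tau^+-\tau^-+\gamma,\qquad\text{where }\gamma=\alpha_0+\lambda(L)\in\tfrac12\mathbb Z.\tag{7}$$

If $\gamma\le0$ then $\tau^+\ge\phi$, and if $\gamma\ge1$ then $\tau^-\ge1-\phi$. In both cases $\omega\ge\phi(1-\phi)$.

Now let $\gamma=\frac12$ and $S=\{v:p_v\notin\mathbb Z\}$. We claim that $\tau^++\tau^-\ge\frac12$. If some $e\in\delta_E(S)$ has $\lambda_e=0$, then $|\lambda_{e^+}|,|\lambda_{e^-}|\ge\frac12$, and the claim follows from $x_{e^+}+x_{e^-}\ge1$. Otherwise, (6) shows that a link $e$ has $\lambda_e\notin\mathbb Z$ exactly when $e\in\delta_M(S)$. Then $S$ is odd because $\gamma\notin\mathbb Z$, and (4) gives $\tau^++\tau^-\ge\frac12\sigma(\delta_M(S))\ge\frac12$.

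The claim and (7) give $\tau^+\ge\phi/2$ and $\tau^-\ge(1-\phi)/2$. Again $\omega\ge\phi(1-\phi)$. □

Odd-cut inequalities can be separated in polynomial time (see [18]). Hence one can optimize over the split closure of either relaxation in polynomial time.

### 4.2 Instances solved in two rounds

Let $G$ be a simple bipartite graph with classes $U$ and $W$ and edge set $F$. Assume that all degrees are at least two and that some matching covers $W$. Let $F_v$ be the set of members of $F$ at the vertex $v$. For each $u\in U$, order $F_u$ cyclically, and let $f'$ denote the successor of $f$.

The mixed graph $M(G)$ has the vertices $U\cup W$, a root $\rho$, and five vertices $v_f^0,\dots,v_f^4$ for each $f\in F$. For each $f=uw\in F$ it has the five *inner arcs* and five edges in the table. The second column defines a flow used below. For an edge it gives the net flow from the first end to the second.

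| Links | Flow on each |
|---|---|
| arcs $(v_f^2,v_f^1)$ and $(v_f^4,v_{f'}^1)$ | $1+q_u$ |
| arcs $(v_f^2,v_f^3)$ and $(v_f^4,v_f^3)$ | $2-q_u$ |
| arc $(u,v_f^0)$ | $1+2r_f$ |
| edges $v_f^1v_f^0$ and $\rho v_f^3$ | $2q_u-1$ |
| edge $v_f^0w$ | $2y_f-1$ |
| two parallel edges $\rho v_f^0$ | $y_f-q_u-r_f$ |

The remaining links are the *root arcs*:

- three from $\rho$ to each $v_f^2$ and each $v_f^4$;
- three from each $v_f^1$ and each $v_f^3$ to $\rho$, and one from each $v_f^0$ to $\rho$;
- $|F_u|+2$ from $\rho$ to each $u\in U$, and $|F_w|-2$ from $\rho$ to each $w\in W$.

For each $u\in U$, *mark* one arc $(v_f^2,v_f^3)$ with $f\in F_u$. Edges, root arcs and marked arcs cost 1, and the other arcs cost 0. The graph is strongly connected, and its number of links and total cost are

$$N=25|F|+2|U|-2|W|,\qquad c(L)=20|F|+3|U|-2|W|.\tag{8}$$

The first two rows of the table form a ring that copies $q_u$ by parity, like the variable gadgets in hardness proofs such as [21]. The quantity $y_f$ stands in for the product $q_ur_f$, as in the linearizations of Sherali and Adams [24]. It affects only the directions of edges, so the second formulation has no access to it.

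Let $Z=\{(q,r)\in[0,1]^U\times[0,1]^F:\ r(F_u)=1\text{ for all }u\in U\}$, which is an integral polytope. Let $K$ be the set of points of $Z$ with

$$\sum_{f=uw\in X}(q_u+r_f-1)\le1\quad\text{for all }w\in W\text{ and }X\subseteq F_w.\tag{9}$$

Let $\Psi(q,r)\in\mathbb R^L$ take the tabulated values on inner arcs and the value 1 on all other links. The map $\Psi$ is affine, and

$$c^\top\Psi(q,r)=c(L)+|U|-q(U).\tag{10}$$

**Lemma 4.2.1** *The map $\Psi$ sends the integer points of $Z$ into $\Lambda$, and sends $K$ into $\mathcal O^2$.*

*Proof:* The sums of $\Psi(q,r)$ over the links at $v_f^0,\dots,v_f^4,u,w$ are, respectively,

$$6+2r_f,\quad6+2q_u,\quad6,\quad8-2q_u,\quad6,\quad2|F_u|+4,\quad2|F_w|-2.$$

At integer points these are even, and hence so is the sum at $\rho$. This proves the first statement. By convexity, all of $\Psi(Z)$ satisfies (4).

Let $(q,r)\in K$. By (9) there is $y\ge0$ with $y_f\ge q_u+r_f-1$ for all $f=uw$, and $y(F_w)=1$ for all $w$. The tabulated flow, together with one unit on each root arc, is conserved at every vertex other than $\rho$, and therefore at $\rho$. Each edge has a net flow $\theta\in[-1,1]$, which we realize by the values $(1\pm\theta)/2$ on its two orientations. This gives a point of $\mathcal Q^1$ whose image under $\pi$ is $\Psi(q,r)$. □

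**Theorem 4.2.2** *For $M(G)$ we have $\mathrm{OPT}=c(L)+|U|-|W|$. The first relaxation attains this value after adding $2|F|$ odd-cut inequalities and then $|U|$ Chvátal–Gomory cuts of the resulting polyhedron. In particular, the minimum cost over $\mathrm{CG}^2(\mathcal Q^1)$ is $\mathrm{OPT}$.*

*Proof:* Take a matching covering $W$. Put $q_u=r_f=1$ for each of its members $f=uw$. For every other $u$, put $q_u=0$ and set one $r_f$ with $f\in F_u$ to 1. This defines an integer point of $K$. By Lemma 4.2.1 and (10), $\mathrm{OPT}\le c(L)+|U|-|W|$.

The sets $\{v_f^3,v_f^4\}$ and $\{v_f^4,v_{f'}^1\}$ have $d_M=9$. Let $P$ be $\mathcal Q^1$ with their odd-cut inequalities added. From now on, $y_f$ denotes the variable for traversing $v_f^0w$ towards $w$. For $u\in U$, let $R_u$ consist of the arc marked for $u$ and of all edges and root arcs incident with $u$ or with some $v_f^i$, $f\in F_u$, except the edges $v_f^0w$. We claim that

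$$\xi(R_u)+y(F_u)\ge1\tag{11}$$

is a Chvátal–Gomory cut of $P$. Its left side is a nonnegative form, so we need only show that it never vanishes on $P$.

Suppose it does, and consider $f\in F_u$. The excesses of the two arcs leaving $v_f^2$ sum to 1, and the same holds at $v_f^4$. Assume that $(v_f^2,v_f^3)$ has excess 0, as the marked arc does. The inequality for $\{v_f^3,v_f^4\}$ forces excess 1 on $(v_f^4,v_{f'}^1)$, and so excess 0 on $(v_f^4,v_f^3)$. The inequality for $\{v_f^4,v_{f'}^1\}$ then forces excess 1 on $(v_{f'}^2,v_{f'}^1)$, and so excess 0 on $(v_{f'}^2,v_{f'}^3)$.

Going around the ring, we find that each $v_f^1$ receives four units on arcs and sends three to $\rho$. It therefore sends a net flow of 1 to $v_f^0$. The vertex $v_f^0$ also receives a net flow of at least 1 from $w$, since $y_f=0$. It sends at most 3 to $\rho$, along two edges and one arc. Hence $(u,v_f^0)$ carries at most one unit, for every $f\in F_u$. But $u$ receives $|F_u|+2$ units. This contradiction proves the claim.

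The net flow into $w$ along $e=v_f^0w$ is $2y_f-1-\xi_e$, and the root arcs bring at least $|F_w|-2$. Conservation at $w$ gives $y(F_w)\le1+\frac12\xi(\delta_E(w))$. Summing (11) over $U$, we get

$$|U|-|W|\le\sum_{u\in U}\xi(R_u)+\tfrac12\sum_{w\in W}\xi(\delta_E(w))\le c^\top\xi,$$

because the sets $R_u$ and $\delta_E(w)$ are pairwise disjoint and consist of links of cost 1. So every point of $P$ satisfying (11) costs at least $c(L)+|U|-|W|$. Finally, $\mathrm{CG}(\mathcal Q^1)\subseteq P$ by Lemma 3.2.2. □

### 4.3 Inequivalence after two rounds

We give two lower bounds for the second formulation on the graphs $M(G)$. The first concerns rounds. It follows the inductive method used with expanders by Buresh-Oppenheim et al. [4]. The matching argument is that of Feldman, Friedman and Pippenger [14], which we repeat for completeness. We have not optimized the constants.

**Theorem 4.3.1** *For every positive multiple $k$ of $64000$ there is an instance $M(G)$ with $N=1630k$ links such that the minimum cost over $\mathrm{CG}^2(\mathcal Q^1)$ is $\mathrm{OPT}=1341k$, while the minimum cost over $\mathrm{SC}^t(\mathcal Q^2)$ is at most $1340k$ for all $t\le k/64000$.*

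*Proof:* Let $|W|=k$, $|U|=16k$ and $m=k/8000$.

*Choice of $G$.* Divide $W$ into four equal parts $W_i$. Independently for each $i$, choose a uniformly random map $U\to W_i$ whose fibres all have size 64. Join each $u$ to its four images. Then $|F|=64k$, and by Hall's theorem some matching covers $W$. The values of $N$ and $\mathrm{OPT}$ follow from (8) and Theorem 4.2.2.

Let $\Gamma(X)$ be the neighbourhood of $X\subseteq U$. If $|X|=j$ and $Y\subseteq W$ has size $2j$, then

$$\Pr[\Gamma(X)\subseteq Y]\le\prod_i\bigl(4|Y\cap W_i|/k\bigr)^j\le(2j/k)^{4j}.$$

Moreover,

$$\sum_{j=1}^{2m}\binom{16k}{j}\binom{k}{2j}\Bigl(\frac{2j}k\Bigr)^{4j}\le\sum_{j=1}^{2m}\Bigl(\frac{64\mathrm e^3j}{k}\Bigr)^j<\sum_{j\ge1}3^{-j}<1.$$

So we can fix $G$ with $|\Gamma(X)|\ge2|X|$ whenever $|X|\le2m$.

*Good matchings.* For a matching $\mu$ of $G$, the function

$$\beta(X)=|\Gamma(X)\setminus V(\mu)|-|X\setminus V(\mu)|\qquad(X\subseteq U)$$

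is submodular. Call $\mu$ *good* if $\beta(X)\ge0$ whenever $|X|\le2m$. The empty matching is good. We show that a good $\mu$ with $|\mu|<m$ extends to a good matching covering any given uncovered $u\in U$.

Call $X$ *tight* if $|X|\le2m$ and $\beta(X)=0$. By expansion, a tight set has size at most $|\mu|$. By submodularity, the union of two tight sets is then tight. So the union $Y$ of all tight sets avoiding $u$ is tight. Since $\beta(Y\cup\{u\})\ge0$, the vertex $u$ has a neighbour $w\notin\Gamma(Y)\cup V(\mu)$. Adding $uw$ to $\mu$ lowers $\beta(X)$ only if $u\notin X$ and $w\in\Gamma(X)$, and then by one. No such $X$ is tight, so the new matching is good.

*Points that survive.* Write $Z=\prod_uZ_u$, where $Z_u$ has the coordinates $z_u=(q_u,(r_f)_{f\in F_u})$. Let $z^\circ=(\frac18;\frac14,\frac14,\frac14,\frac14)$. For $f\in F_u$, let $\Delta_f$ be the simplex with vertices $(1,\mathbf 1_f)$ and $(0,\mathbf 1_b)$, $b\in F_u$. It has the same affine hull as $Z_u$, and it contains $z^\circ$ with all barycentric coordinates at least $\frac18$.

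For a matching $\mu$, let $K_\mu$ be the product whose factor at $u$ is $\Delta_f$ if $f\in\mu$ covers $u$, and is $\{z^\circ\}$ if $u$ is uncovered. On $K_\mu$, the term $q_u+r_f-1$ can be positive only for $f\in\mu$, so $K_\mu\subseteq K$. Also, $K_\mu\subseteq K_{\mu'}$ when $\mu\subseteq\mu'$. We prove by induction on $t$ that

$$\Psi(K_\mu)\subseteq\mathrm{SC}^t(\mathcal Q^2)\quad\text{for every good }\mu\text{ with }|\mu|\le m-8t.\tag{12}$$

Lemma 4.2.1 gives the case $t=0$. For $t\ge1$, it is enough by convexity to treat a vertex $z$ of $K_\mu$. Let $g$ be a form, put $\tilde g=g\circ\Psi$, and assume $0<\tilde g(z)<1$. Write $\tilde g$ as a sum of affine functions $g_u$ of the separate blocks. By Lemma 4.2.1, $\tilde g$ is an integer at the integer points of $Z$. Hence the values of $g_u$ at integer points of $Z_u$ differ by integers. Let $X$ be the set of uncovered $u$ for which $g_u$ is not constant on $Z_u$.

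If $|X|\le8$, extend $\mu$ to a good $\mu'$ by covering $X$. Then $z$ is a convex combination of vertices of $K_{\mu'}$. At each of them $\tilde g$ is an integer, since the uncovered blocks can be made integer without changing $\tilde g$.

If $|X|>8$, extend $\mu$ to a good $\mu'$ by covering eight members of $X$. For each of these, choose vertices $z_u^+,z_u^-$ of its simplex with $g_u(z_u^+)-g_u(z_u^-)\ge1$. Let $h$ equal $(z_u^+-z_u^-)/8$ on these eight blocks and zero elsewhere. Then $z\pm h\in K_{\mu'}$, while $\tilde g(z+h)>1$ and $\tilde g(z-h)<0$.

In both cases $|\mu'|\le m-8(t-1)$. Thus $\Psi(z)$ is a convex combination of points of $\mathrm{SC}^{t-1}(\mathcal Q^2)$ at which $g\notin(0,1)$. This proves (12).

Apply (12) with $\mu=\emptyset$ and $t\le m/8$. The single point of $K_\emptyset$ has $q(U)=2k$, so by (10) its image costs $\mathrm{OPT}-k$. □

Our second bound concerns the number of cuts, with no restriction on their rank or coefficients. A *monotone real circuit* is a circuit whose gates compute nondecreasing real functions of at most two arguments. Its inputs here are the edge indicators of a graph.

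**Theorem 4.3.2 (Pudlák [22])** *Let $k+1=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. A monotone real circuit that outputs 1 on the $n$-vertex graphs with a $(k+1)$-clique, and 0 on the $k$-colourable ones, has $2^{\Omega((n/\log n)^{1/3})}$ gates.*

We use Pudlák's interpolation method, which Dash [11] extended to split cuts. The gate in (14) is taken from Filmus, Hrubeš and Lauria [15].

**Theorem 4.3.3** *Let $G$ be complete bipartite with $|U|=n$ and $|W|=k$, where $n$ is large and $k$ is as in Theorem 4.3.2. For $M(G)$, let $P_0=\mathcal O^2$, and let $P_i$ arise from $P_{i-1}$ by adding one split cut of $P_{i-1}$. If every point of $P_T$ costs more than $\mathrm{OPT}-1$, then*

$$T\ge2^{\Omega((N/\log N)^{1/5})}.$$

*In contrast, fewer than $N$ Chvátal–Gomory cuts, in two rounds, raise the value of the first relaxation to $\mathrm{OPT}$.*

*Proof:* The last statement is Theorem 4.2.2.

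For $C\subseteq U$ with $|C|=k+1$, let $H_C$ be the graph on $U$ whose edges are the pairs inside $C$. For $\kappa:U\to W$, let $H_\kappa$ join the pairs with different colours, and let $r^\kappa_{uw}$ indicate that $\kappa(u)=w$. The *test points* $(\chi^C,r^\kappa)$ are integer points of $Z$. A gate $h$ *certifies* an affine function $\ell(q,r)$ if

$$h(H_C)-h(H_\kappa)\ge\ell(\chi^C,r^\kappa)\quad\text{for all }C\text{ and }\kappa.\tag{13}$$

Equivalently, we can write $\ell(\chi^C,r^\kappa)=\ell'(C)-\ell''(\kappa)$ with $h(H_C)\ge\ell'(C)$ and $h(H_\kappa)\le\ell''(\kappa)$ for all $C,\kappa$. To see this, separate the variables of $\ell$ and add a suitable constant to both parts.

*An inference rule.* Suppose that $h_1,h_2$ certify $\ell_1,\ell_2$, with decompositions as above. Suppose also that $\ell\le0$ at every test point where $\ell_1\le0$ and $\ell_2\le0$. Then one more gate certifies $\ell$. Indeed, take any decomposition $\ell=\ell'-\ell''$ and let

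$$h=\max\{\ell'(C):\ \ell_1'(C)\le h_1,\ \ell_2'(C)\le h_2\},\tag{14}$$

where an empty maximum is a constant below all values of $\ell'$ and $\ell''$. This is nondecreasing in $(h_1,h_2)$, and $h(H_C)\ge\ell'(C)$. On input $H_\kappa$, each admissible $C$ has $\ell_j'(C)\le\ell_j''(\kappa)$ for $j=1,2$, and so $\ell'(C)\le\ell''(\kappa)$. Thus $h(H_\kappa)\le\ell''(\kappa)$.

*The inequalities of $K$.* We write inequalities as $\ell\le0$. Those defining $Z$ hold at all test points, so a constant gate certifies them. For (9), fix $w$ and put

$$\ell_X=\sum_{u\in X}(q_u+r_{uw}-1)-1\qquad(X\subseteq U).$$

If $|X|\le1$, a constant gate works again. If $X=\{u,v\}$, the input for the pair $uv$ certifies $\ell_X$: it is at least $q_u+q_v-1$ on $H_C$, and at most $2-r_{uw}-r_{vw}$ on $H_\kappa$. If $|X|\ge3$, order $X$ and let $u,v$ be its first and last elements. Then

$$\ell_{X\setminus\{u\}}+\ell_{X\setminus\{v\}}+\ell_{\{u,v\}}=2\ell_X-1.$$

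Since $\ell_X$ is an integer at test points, two uses of the rule certify it from the three functions on the left. Recursing over the intervals of $X$, we certify $\ell_X$ with $O(n^2)$ gates.

*The cuts.* Let $K_i=\{z\in K:\Psi(z)\in P_i\}$. By Lemma 4.2.1, $K_0=K$, and each $K_i$ contains the integer points of $K$, so it is nonempty. It is defined by the inequalities of $K$ and the first $i$ cuts composed with $\Psi$.

Suppose these $i$ cuts have been certified. By linear programming duality, any inequality valid for $K_i$ follows from a nonnegative combination of at most $n+nk$ defining inequalities. It can therefore be certified with $O(n^4)$ further gates.

Let $\ell\le0$ be the next cut composed with $\Psi$, let $g$ be its form, and put $\tilde g=g\circ\Psi$. For each $\eta\in\{\tilde g,1-\tilde g\}$, we have $\ell\le0$ on $K_i\cap\{\eta\le0\}$. If this set is nonempty, duality gives $\lambda\ge0$ such that $\ell-\lambda\eta\le0$ is valid for $K_i$. If it is empty, then $\varepsilon-\eta\le0$ is valid for $K_i$ for some $\varepsilon>0$. In either case we have an inequality valid for $K_i$ which, together with $\eta\le0$, implies $\ell\le0$.

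By Lemma 4.2.1, every test point has $\tilde g\le0$ or $\tilde g\ge1$. The rule therefore certifies $\ell$ from the two inequalities just found. So each cut costs $O(n^4)$ gates.

*Conclusion.* By (10), the cost of $\Psi(q,r)$ is $\mathrm{OPT}+k-q(U)$. Since $K_T$ is compact, $q(U)-k-1+\varepsilon\le0$ is valid for it for some $\varepsilon>0$. A gate $h$ certifying this inequality has $h(H_C)\ge h(H_\kappa)+\varepsilon$ for all $C,\kappa$. Add a threshold gate. By monotonicity we obtain a circuit as in Theorem 4.3.2, with $O((T+1)n^4)$ gates. Finally, $N=\Theta(nk)$ gives $N/\log N=\Theta((n/\log n)^{5/3})$. □

### 4.4 Integrality

The polyhedron $\mathcal Q^1$ is integral when $M$ has no odd set [13, 26]. Theorem 4.1.1 lets us turn this sufficient condition into a characterization.

**Theorem 4.4.1** *For a strongly connected mixed graph, the following are equivalent.*

1. *$\mathcal Q^1$ is integral.*
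2. *$\mathcal Q^2$ is the convex hull of $\mathcal Q^2\cap\Lambda$.*
3. *For every odd $S\subseteq V$ there is $T\subseteq V$ such that*

$$\delta_E(T)\cup\delta_A(\bar T)\subseteq\delta_M(S)\quad\text{and}\quad|\delta_A(T)|>|\delta_E(T)|+|\delta_A(\bar T)|.\tag{15}$$

*Proof:* Call $S$ *light* if some $x\in\mathcal Q^1$ has zero excess on all of $\delta_M(S)$. We first show that $S$ is light exactly when no $T$ satisfies (15).

Consider circulations $h$ of the directed graph $(V,A\cup E^+)$ with the following bounds. An arc has bounds $[1,1]$ if it lies in $\delta_M(S)$, and $[1,\infty)$ otherwise. An edge has bounds $[-1,1]$ if it lies in $\delta_M(S)$, and is unrestricted otherwise. Such an $h$ exists exactly when $S$ is light. In one direction take net flows. In the other put $x_a=h_a$ and $x_{e^\pm}=\frac12(\max\{1,|h_e|\}\pm h_e)$.

By Hoffman's circulation theorem [16], no such $h$ exists exactly when, for some $T$, the lower bounds leaving $T$ sum to more than the upper bounds entering $T$. This is (15). So statement 3 says that no odd set is light.

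If statement 1 holds, then $\mathcal Q^1$ is the convex hull of its integer points, and Theorem 3.2.1 gives statement 2. Statement 2 implies that (4) is valid for $\mathcal Q^2$, which gives statement 3.

Assume statement 3 and let $S$ be odd. The minimum of $x(\delta_M(S))$ over $\mathcal Q^1$ exceeds $d_M(S)$, and it is an integer by Theorem 3.1.1. Hence $\mathcal Q^1=\mathcal O^1$. If an extreme point had $x_{e^+}=\frac12$, the proof of Theorem 4.1.1 with $g=x_{e^+}$ would write it as a convex combination of two other points of $\mathcal Q^1$. So statement 1 holds. □

**Theorem 4.4.2** *Deciding whether $\mathcal Q^1$ is integral is coNP-complete, even for strongly connected mixed graphs with exactly one edge.*

*Proof:* A light odd set certifies that $\mathcal Q^1$ is not integral, and it can be checked by a flow computation.

For hardness we use the following problem, which Fortune, Hopcroft and Wyllie [17] proved NP-complete. Given a directed graph $D$ and distinct vertices $u_1,w_1,u_2,w_2$, decide whether there are vertex-disjoint paths from $u_1$ to $w_1$ and from $u_2$ to $w_2$. We may assume that $w_1$ is reachable from $u_1$. Add arcs from all other vertices to $u_1$, and from $w_1$ to all other vertices. This makes $D$ strongly connected and does not change the answer.

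Take one directed cycle through each arc of $D$ and, for $i=1,2$, take $i$ copies of a path from $w_i$ to $u_i$. Let $M$ contain each arc as many times as it occurs in this collection, together with one edge $e=u_1u_2$. Indegree minus outdegree is $i$ at $u_i$, is $-i$ at $w_i$, and is zero elsewhere. Call this function $b$. The odd vertices of $M$ are $w_1$ and $u_2$.

Suppose disjoint paths $R_1,R_2$ exist. Give the arcs the excess $\chi^{R_1}+2\chi^{R_2}$ and put $x_{e^\pm}=\frac12$. This point of $\mathcal Q^1$ shows that the odd set $V(R_1)$ is light.

Conversely, let $x$ show that an odd set $S$ is light. The net flow across $\delta_M(S)$ is zero, and each arc contributes $\pm1$. So $e$ belongs to the cut, and its net flow is an even integer in $[-1,1]$, namely zero. We may assume $u_1\in S$ and $u_2\notin S$. The excess on the arcs is then a nonnegative flow with supplies $b$ that vanishes on $\delta_M(S)$. Hence $b(S)=0$, which forces $w_1\in S$ and $w_2\notin S$. Flow decomposition gives a path from $u_1$ to $w_1$ inside $S$, and a path from $u_2$ to $w_2$ inside $\bar S$.

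By Theorem 4.4.1, $\mathcal Q^1$ fails to be integral exactly when the two paths exist. □

## 5 Open problems

The relative gap in Theorem 4.3.1 is small, and it would be interesting to know the largest possible ratio between the two bounds after two rounds. We also do not know an explicit description of the second closure of either relaxation, or whether the two formulations remain equivalent beyond the first round on planar mixed graphs.
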